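\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\EUAF}{\mathtt{EUAF}}
\newcommand{\DUAF}{\mathtt{DUAF}}
\newcommand{\SDUAF}{\widetilde{\mathtt{DUAF}}}

\title{A Short Proof of Sobolev Approximation\\ by Fixed-Size Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Yang and Zhang proved that networks of fixed size approximate every function in $W^{s,\infty}((a,b)^d)$ arbitrarily well in $W^{s-1,\infty}$. Their activations are $\EUAF$, the smoother functions $\DUAF_n$, and sigmoidal variants of the latter, each for a suitable range of $s$. We give one short, elementary proof for all three. It produces a network with five hidden layers: two round the input, two read a table, and one evaluates a polynomial. Both the width and the depth are smaller than in the original theorems. Replacing one lemma makes the width polynomial in $d$ for fixed $s$, at depth logarithmic in $d$.
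\end{abstract}

\section{Introduction}

With a standard activation function, a neural network has to grow as its error is required to shrink. With a \emph{super-expressive} activation, a single architecture is already dense in $C([a,b]^d)$. Maiorov and Pinkus \cite{MP} showed that such activations exist. Yarotsky \cite{Y21} found elementary examples, and Shen, Yang and Zhang \cite{SYZ} introduced the particularly simple one called $\EUAF$.

Uniform approximation says nothing about derivatives, which matter as soon as a network is inserted into a differential equation. Li, Yang and Zhang \cite{LYZ} obtained fixed-size approximation in Sobolev norms. Their main result \cite[Theorem~2.2]{LYZ} concerns explicit $C^n$ activations $\DUAF_n$, $n\in\N\cup\{\infty\}$. For $1\le s\le n+1$, it approximates any $f\in W^{s,\infty}((a,b)^d)$ to any accuracy in $W^{s-1,\infty}$, with width and depth at most
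\[
N_{s,d}=4^d\Big(\frac{d}{d+1}(s+5d+4)D+d+4\Big),\qquad
L_{s,d}=\max\{2s+2d-2,\,2d+1,\,7\}.
\]
Here and throughout, $D:=\binom{s+d-1}{d}$ is the number of monomials of degree less than $s$ in $d$ variables. They also prove versions for $\EUAF$ and for sigmoidal activations $\SDUAF_n$.

This paper gives a simpler proof of these three theorems. Apart from calculus, it uses only the Chinese remainder theorem. The complete proof of the main theorem is in Sections~\ref{sec:lemmas} and~\ref{sec:main}.

\subsection{Comparison with the existing results}

Table~\ref{tab} compares the statements. The activations, the target spaces and the error norms are those of \cite{LYZ}.

\begin{table}[ht]
\centering\footnotesize
\caption{Fixed-size approximation of $W^{s,\infty}$ functions in the $W^{s-1,\infty}$-norm}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Reference & Activation & Range & Width & Depth\\
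\midrule
\cite[Theorem 2.1]{LYZ} & $\EUAF$ & $s=2$ & $4^d(5d^2+8d+3)$ & $2d+5$\\
\cite[Theorem 2.2]{LYZ} & $\DUAF_n$ & $s\le n+1$ & $N_{s,d}$ & $L_{s,d}$\\
\cite[Theorem 2.4]{LYZ} & $\SDUAF_n$ & $s\le n$ & $\max\{4n^2+19,26\}N_{s,d}$ & $(3n^2+5)L_{s,d}$\\
\midrule
Theorem~\ref{thm:main} & $\EUAF$ ($n=0$), $\DUAF_n$ & $s\le n+2$ & $\max\{9d,2^{d+1}D\}$ & $5$\\
Theorem~\ref{thm:sig} & $\SDUAF_n$ & $s\le n+1$ & $2\max\{9d,2^{d+1}D\}$ & $5$\\
Theorem~\ref{thm:poly} & $\EUAF$ ($n=0$), $\DUAF_n$ & $s\le n+2$ & $\max\{6d^2+7d,2(d+2)D\}$ & $3+\lceil\log_2(3d+3)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and related work}

The closest work is \cite{LYZ}, which contains the only earlier proof known to us. The later fixed-size results \cite{FLWW,LSYZ,CWW} measure the error in $L^p$ or $L^\infty$. We keep the general plan of \cite{LYZ}, which is to store local Taylor polynomials in tables and join them by a partition of unity. There the plan is carried out through fifteen auxiliary results. Four short lemmas suffice here, for the following reasons.

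First, a single exact identity does the addressing and the gluing (Lemma~\ref{lem:fold}). Composing a staircase with itself gives a rounding map, and the differences of that same map form a partition of unity. We need no local networks, shifted targets or passage to a subcube, and we never use the bump branch of $\DUAF_n$. The ordinary Taylor formula replaces Sobolev extension, averaged Taylor polynomials and the Bramble--Hilbert lemma.

Second, all multiplications are postponed to the last layer (Lemma~\ref{lem:eval}). This removes the subnetworks for products, monomials and products of gates, together with their recursive size counts.

Third, each neuron works on only one branch of the activation. Hence $\EUAF$ needs no separate proof. In the sigmoidal case only the periodic branch has to be imitated, and two neurons far out in the tail do that. This replaces the multipliers, cutoff networks and transition-layer estimates of \cite[Section~7]{LYZ}.

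Most individual tools have a history. Localized Taylor polynomials were used for networks in \cite{Y17}, in Sobolev norms in \cite{GKP}, and with tabulated coefficients in \cite{LuSYZ}. Grids are split into sparse subgrids in \cite{Y18}, and a partition of unity with $2^d$ members is used for Sobolev approximation in \cite{YYX}. Gates that vanish where a staircase changes level come from \cite{Y21,SYZ}. Lemma~\ref{lem:table} is G\"odel's coding of finite sequences \cite{G}. Fan, Li, Wang and Wang \cite{FLWW} brought it to fixed-size networks as a substitute for irrational windings on a torus. Obtaining monomials by differentiating in the weights is classical \cite{LLPS,M}; see \cite{GR} for Sobolev norms. Difference quotients recover an activation from its antiderivative in \cite{Y21,SYZ,LYZ}. The diagonal shifts in Section~\ref{sec:poly} go back to Kolmogorov \cite{K}. Our contribution is the shorter argument assembled from these tools, and the size bounds it gives.

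\subsection{Organization of the paper}

Section~\ref{sec:results} states the theorems, and Section~\ref{sec:prelim} fixes conventions. Sections~\ref{sec:lemmas} and~\ref{sec:main} prove the main theorem. Section~\ref{sec:sig} deduces the sigmoidal version. Section~\ref{sec:poly}, on which nothing else depends, reduces the width. Section~\ref{sec:end} concludes.

\section{Main results}\label{sec:results}

\subsection{The activation functions}

For $n\in\N_0\cup\{\infty\}$, let $q_n(u)=0$ for $u\le0$ and $q_n(u)=1$ for $u\ge1$. For $0<u<1$ let
\[
q_n(u)=\frac{\int_0^u t^n(1-t)^n\,dt}{\int_0^1 t^n(1-t)^n\,dt}\quad(n<\infty),
\qquad
q_\infty(u)=\frac{e^{-1/u}}{e^{-1/u}+e^{-1/(1-u)}}.
\]
The \emph{sawtooth} $\varrho_n$ is the $1$-periodic function equal to $t-q_n(2t-1)$ on $[0,1]$. This formula remains valid on $[0,\frac32]$. Thus $\varrho_n$ has the regularity of $q_n$: it lies in $C^n(\R)\cap W^{n+1,\infty}(\R)$, and it is smooth if $n=\infty$.

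The activation $\EUAF(t)$ equals $t/(1-t)$ for $t\le0$ and $\operatorname{dist}(t,2\Z)$ for $t>0$. The activation $\DUAF_n$, $n\in\N\cup\{\infty\}$, is defined piece by piece in \cite[Section~2.2]{LYZ}. We use only three pieces of each, which are read off from the definitions:
\begin{equation}\label{eq:branches}
\begin{array}{llll}
\EUAF(t)=t &(0\le t\le1),\quad & \DUAF_n(t)=t &(-1\le t\le-\frac4{11}),\\[3pt]
\EUAF(1-t)=\frac1t-1 &(2\le t\le4), & \DUAF_n(-t)=\frac1t-2 &(2\le t\le4),\\[3pt]
\EUAF(2t)=2\varrho_0(t) &(t\ge0), & \DUAF_n(-t)=-\frac{14}5-\varrho_n(t) &(t\ge5).
\end{array}
\end{equation}

\subsection{Sobolev approximation using $\EUAF$ and $\DUAF_n$}

\begin{theorem}\label{thm:main}
Let $\sigma=\EUAF$ and $n=0$, or let $\sigma=\DUAF_n$ with $n\in\N\cup\{\infty\}$. Let $d,s\in\N$ with $s\le n+2$. For every $f\in W^{s,\infty}((a,b)^d)$ and $\varepsilon>0$ there is a $\sigma$-activated network $\Phi$ of depth $5$ and width at most $\max\{9d,2^{d+1}D\}$ with
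\[
\|\Phi-f\|_{W^{s-1,\infty}((a,b)^d)}<\varepsilon .
\]
\end{theorem}

We have $N_{s,d}\ge5d\,4^dD\ge2\max\{9d,2^{d+1}D\}$ and $L_{s,d}\ge7$. Hence Theorem~\ref{thm:main} contains \cite[Theorem~2.2 and Corollary~2.3]{LYZ}, size bounds included. For $s=2$ our width is $\max\{9d,2^{d+1}(d+1)\}\le4^d(5d^2+8d+3)$, so it contains \cite[Theorem~2.1]{LYZ} as well.

\subsection{Sigmoidal activations}

For $n\in\N$, the bounded monotone activation $\SDUAF_n$ is defined in \cite[Section~2.4]{LYZ} by integrating the tails of $\DUAF_n$. By that definition, there is a constant $d_n>0$ such that
\begin{equation}\label{eq:sig}
\SDUAF_n=d_n\DUAF_n\ \text{ on }[-\tfrac92,0],
\qquad
\SDUAF_n'(-t)=d_n\,\frac{1+\varrho_n(t)}{t^2}\quad(t\ge5).
\end{equation}

\begin{theorem}\label{thm:sig}
Let $d,n,s\in\N$ with $s\le n+1$. For every $f\in W^{s,\infty}((a,b)^d)$ and $\varepsilon>0$ there is a $\SDUAF_n$-activated network $\Phi$ of depth $5$ and width at most $2\max\{9d,2^{d+1}D\}$ with $\|\Phi-f\|_{W^{s-1,\infty}((a,b)^d)}<\varepsilon$.
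\end{theorem}

This contains \cite[Theorem~2.4]{LYZ}. The proof uses only \eqref{eq:sig}. It therefore also covers the second sigmoidal activation of \cite{LYZ}, which agrees with $\SDUAF_n$ on $(-\infty,0]$.

\subsection{Reduced complexity for arbitrary targets}

The removal of the exponential dependence on $d$ is left open in \cite[Section~2.1]{LYZ}. A variant of our proof achieves it.

\begin{theorem}\label{thm:poly}
Theorem~\ref{thm:main} also holds with depth $3+\lceil\log_2(3d+3)\rceil$ and width at most $\max\{6d^2+7d,\,2(d+2)D\}$.
\end{theorem}

For example, $\EUAF$ networks of width $6d^2+7d$ approximate every $W^{2,\infty}$ function in $W^{1,\infty}$.

\section{Preliminaries and proof roadmap}\label{sec:prelim}

\subsection{Notation and Sobolev spaces}

We write $\Omega=(a,b)^d$, $m=s-1$ and $\varrho=\varrho_n$, so that $\varrho\in W^{m,\infty}(\R)$ in all three theorems. Multi-index notation is standard, and functions of one variable act on vectors coordinatewise. The \emph{staircase} $R(t):=t-\varrho(t)$ is nondecreasing and satisfies
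\begin{equation}\label{eq:R}
R(t+1)=R(t)+1,\qquad R=0\text{ on }[0,\tfrac12],\qquad 0<R\le1\text{ on }(\tfrac12,\tfrac32].
\end{equation}

The norm of $W^{m,\infty}$ and of $C^m$ is $\max_{|\beta|\le m}\|\partial^\beta g\|_\infty$. Recall that on a bounded box, and for $r\ge1$, the space $W^{r,\infty}$ consists of the $C^{r-1}$ functions whose derivatives of order $r-1$ are Lipschitz. This regularity is preserved by products and compositions.

\subsection{Neural networks}

As in \cite{LYZ}, a $\sigma$-activated network of depth $L$ is a composition $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$ with affine maps $A_i$. Its width is the largest dimension of a layer.

A \emph{mixed network} on a compact box is defined in the same way, except that each hidden neuron applies one of the three functions
\[
t\mapsto t,\qquad t\mapsto 1/t,\qquad t\mapsto\varrho(t).
\]
We call these neurons \emph{linear}, \emph{reciprocal} and \emph{periodic}. The input of a reciprocal neuron must stay in an open interval $(c,2c)$, where $c>0$ may depend on the neuron. Every mixed network is continuous and belongs to $W^{m,\infty}$. Computing $R$ takes two neurons in one layer, and carrying a value through a layer takes one.

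\subsection{Proof ideas and roadmap}

The function $f$ is close to a sum $\sum_k\phi(Kx-k)p_k(x)$ of localized Taylor polynomials. The number of terms grows with $K$. At a given point, however, at most one index $k$ from each class of $\Z^d$ modulo $2$ contributes, and rounding $Kx$ finds that index. The sum thus folds into $2^d$ terms. Layers~1--2 do the rounding, layers~3--4 look up the coefficients of $p_k$, and layer~5 evaluates the result. The tables may oscillate wildly between lattice points. This does no harm, because the folding identity holds for arbitrary functions.

\section{Algebraic and analytic properties of mixed networks}\label{sec:lemmas}

The first lemma lets us forget the activation.

\begin{lemma}[One branch per neuron]\label{lem:branch}
For $\sigma$ as in Theorem~\ref{thm:main}, every mixed network coincides on its box with a $\sigma$-activated network of the same width and depth.
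\end{lemma}

\begin{proof}
The input of each neuron is bounded. Move it into the corresponding range in \eqref{eq:branches}: by an invertible affine map for a linear neuron, by the factor $2/c$ for a reciprocal neuron, and by adding a large integer for a periodic neuron. Each neuron is then $\sigma$ preceded and followed by affine maps, and these are absorbed into the adjacent weights.
\end{proof}

Next we define a rounding map $E$ and a gate $\gamma$ by
\[
E(t):=2R\big(\tfrac12R(t+\tfrac34)\big),\qquad
\gamma(t):=\tfrac12\big(E(t-\tfrac12)-E(t-\tfrac32)\big).
\]

\begin{lemma}[Folding identity]\label{lem:fold}
We have $\gamma(t-1)=1-\gamma(t)$. There is a function $\phi\in W^{m,\infty}(\R^d)$, supported in $[-\frac34,\frac34]^d$, such that for every function $T:\R^d\to\R$ and every $z\in\R^d$,
\begin{equation}\label{eq:fold}
\sum_{k\in\Z^d}T(k)\,\phi(z-k)=\sum_{e\in\{0,1\}^d}T\big(e+E(z-e)\big)\prod_{i=1}^d\gamma(z_i-e_i).
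\end{equation}
In particular, taking $T=1$ gives $\sum_k\phi(z-k)=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:R}, $E(t+2)=E(t)+2$ and $E=0$ on $[-\frac34,\frac34]$. The first property shows that $\gamma$ is $2$-periodic and that
\[
\gamma(t)+\gamma(t-1)=\tfrac12\big(E(t-\tfrac12)-E(t-\tfrac52)\big)=1.
\]
The second shows that $\gamma=0$ on $[\frac34,\frac54]$, and hence within distance $\frac14$ of every odd integer. So the function $\phi$ that equals $\prod_i\gamma(z_i)$ on $[-1,1]^d$ and $0$ elsewhere has the stated support and regularity.

Fix $e$ and let $k$ run over $e+2\Z^d$. By periodicity, $\sum_k\phi(z-k)=\prod_i\gamma(z_i-e_i)$. If $\phi(z-k)\ne0$, then $e+E(z-e)=k+E(z-k)=k$. These indices $k$ therefore contribute exactly the term $e$ on the right of \eqref{eq:fold}.
\end{proof}

Any finite table can be stored in one weight.

\begin{lemma}[Tables]\label{lem:table}
Let $B\subset\R^d$ be a compact box, $I\subset B\cap\Z^d$, $\xi:I\to\R$ and $\delta>0$. There is a mixed network $T$ on $B$, with two hidden layers of one neuron each, such that $|T(k)-\xi(k)|<\delta$ for all $k\in I$.
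\end{lemma}

\begin{proof}
After an affine change of the output we may assume $0\le\xi\le\frac12$. Take a linear form $\lambda$ with integer coefficients that is injective on the finite set $I$. Take an integer $N>\max_B|\lambda|$ and a multiple $H>1/\delta$ of $(2N)!$, and put
\[
M(y):=1+H\big(3N+\lambda(y)\big).
\]
Then $M(B)\subset(c,2c)$ for $c=1+2NH$.

The integers $M(k)$, $k\in I$, are pairwise coprime. Indeed, a prime dividing $M(k)$ and $M(l)$, $k\ne l$, does not divide $H$, so it divides $\lambda(k)-\lambda(l)\neq0$. It is then less than $2N$ and divides $H$, a contradiction. By the Chinese remainder theorem, there is an integer $w$ with $w\equiv\lfloor M(k)\xi(k)\rfloor\pmod{M(k)}$ for all $k\in I$.

Let $T(y):=\varrho(w/M(y))$. Since $\varrho$ is $1$-periodic and is the identity on $[0,\frac12]$, we get $T(k)=\lfloor M(k)\xi(k)\rfloor/M(k)$. This is within $1/M(k)<\delta$ of $\xi(k)$.
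\end{proof}

Finally, one layer can evaluate a polynomial whose coefficients are part of the input. Call $\Lambda\subset\N_0^p$ \emph{downward closed} if $\nu\in\Lambda$ and $0\le\mu\le\nu$ imply $\mu\in\Lambda$.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $\Lambda\subset\N_0^p$ be finite and downward closed, and let $B\subset\R^\Lambda\times\R^p$ be a compact box. Then
\[
P(\tau,y):=\sum_{\nu\in\Lambda}\tau_\nu\,y^\nu
\]
is a limit in $C^m(B)$ of mixed networks with one hidden layer of $2|\Lambda|$ reciprocal neurons.
\end{lemma}

\begin{proof}
The function $G(w,y)=(1-w\cdot y)^{-2}$ is smooth for small $w$ and bounded $y$, and $\partial_w^\nu G(0,y)=(|\nu|+1)!\,y^\nu$. By the fundamental theorem of calculus, the difference quotient
\[
h^{-|\nu|}\sum_{\mu\le\nu}(-1)^{|\nu-\mu|}\binom\nu\mu G(h\mu,y)
\]
is a weighted average of $\partial_w^\nu G(w,y)$ over $0\le w\le h\nu$, with weights independent of $y$. It therefore tends to $(|\nu|+1)!\,y^\nu$ in $C^m(B)$ as $h\downarrow0$. Collecting the terms with the same $\mu$, we see that $P$ is the $C^m(B)$-limit of sums
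\[
\sum_{\mu\in\Lambda}\frac{\ell_\mu}{v_\mu^2},\qquad v_\mu=1-h\mu\cdot y,
\]
where each $\ell_\mu$ is a linear form in $\tau$ depending on $h$. Fix a small $h$. As $\eta\to0$,
\[
\frac1\eta\Big(\frac1{v_\mu-\eta\ell_\mu}-\frac1{v_\mu}\Big)=\frac{\ell_\mu}{v_\mu(v_\mu-\eta\ell_\mu)}\longrightarrow\frac{\ell_\mu}{v_\mu^2}\quad\text{in }C^m(B).
\]
The left side uses two reciprocal neurons. Their inputs lie in $(\frac23,\frac43)$ once $h$, and then $\eta$, are small.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

By Lemma~\ref{lem:branch}, it suffices to construct a mixed network on $\overline\Omega$. Let $K\in\N$. Constants denoted by $C$ do not depend on $K$ or $k$.

\medskip\noindent\textbf{Step 1}: Localized Taylor polynomials.

For $k\in\Z^d$ put $\Omega_k=\{x\in\Omega:\|Kx-k\|_\infty<1\}$, and let $I$ be the finite set of $k$ with $\Omega_k\ne\emptyset$. For $k\in I$ let $\sum_{|\alpha|\le m}\xi_\alpha(k)x^\alpha$ be the Taylor polynomial of $f$ of degree $m$ at some point of $\Omega_k$.

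Choose a compact box containing $I$ and all points $e+E(Kx-e)$ with $x\in\overline\Omega$ and $e\in\{0,1\}^d$. On this box, Lemma~\ref{lem:table} gives tables $T_\alpha$ for the data $\xi_\alpha$; we extend them by zero outside it. Take them so accurate that, for each $k\in I$,
\[
p_k(x):=\sum_{|\alpha|\le m}T_\alpha(k)\,x^\alpha
\]
is within $K^{-s}$ of the Taylor polynomial in $C^m(\overline\Omega)$. The derivatives of $f$ of order $m$ are Lipschitz, so Taylor's formula yields
\[
|\partial^\beta(f-p_k)|\le CK^{|\beta|-s}\quad\text{on }\Omega_k,\qquad|\beta|\le m.
\]
Set $F(x)=\sum_{k\in I}\phi(Kx-k)p_k(x)$. On $\Omega$ we have $f-F=\sum_{k\in I}\phi(Kx-k)(f-p_k)$. Each point lies in at most $2^d$ of the sets $\Omega_k$, and a derivative of order $j\le m$ of $\phi(Kx-k)$ is bounded by $CK^j$. Leibniz's rule gives
\begin{equation}\label{eq:err}
\|f-F\|_{W^{m,\infty}(\Omega)}\le CK^{m-s}=C/K.
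\end{equation}
Fix $K$ so that this is less than $\varepsilon/2$.

\medskip\noindent\textbf{Step 2}: Folding.

By \eqref{eq:fold}, for $x\in\Omega$,
\[
F(x)=\sum_{e\in\{0,1\}^d}\ \sum_{|\alpha|\le m}T_\alpha\big(e+E(Kx-e)\big)\,x^\alpha\prod_{i=1}^d\gamma(Kx_i-e_i).
\]
Put $u_i=\gamma(Kx_i)$. Each factor $\gamma(Kx_i-e_i)$ is $u_i$ or $1-u_i$. Expanding the products gives $F=P(\tau,y)$, with $P$ as in Lemma~\ref{lem:eval} and
\[
y=(u,x),\qquad\Lambda=\{0,1\}^d\times\{\alpha:|\alpha|\le m\},\qquad|\Lambda|=2^dD.
\]
Each $\tau_\nu$ is a fixed linear combination of the $2^dD$ values $T_\alpha(e+E(Kx-e))$.

The map $V:x\mapsto(\tau,u,x)$ is a mixed network of depth $4$. Layers 1--2 compute $E(Kx_i-j/2)$ for $1\le i\le d$ and $0\le j\le3$, and carry $x$. This takes $9d$ neurons per layer. Both $u$ and the points $e+E(Kx-e)$ are affine functions of these values. Layers 3--4 apply the tables and carry $(u,x)$, which takes $2^dD+2d\le2^{d+1}D$ neurons per layer.

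\medskip\noindent\textbf{Step 3}: The last layer.

The map $V\in W^{m,\infty}$ is now fixed. Let $B$ be a compact box with $V(\overline\Omega)$ in its interior. By the chain rule, there is a constant $C_V$ such that
\[
\|g\circ V\|_{W^{m,\infty}(\Omega)}\le C_V\|g\|_{C^m(B)}\qquad\text{for all smooth }g\text{ on }B.
\]
Lemma~\ref{lem:eval} gives a network $\widetilde P$ with one layer of $2^{d+1}D$ neurons and $C_V\|\widetilde P-P\|_{C^m(B)}<\varepsilon/2$. The mixed network $\Phi=\widetilde P\circ V$ has depth $5$ and width at most $\max\{9d,2^{d+1}D\}$. Since $\Phi-F=(\widetilde P-P)\circ V$, estimate \eqref{eq:err} gives $\|\Phi-f\|_{W^{m,\infty}(\Omega)}<\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:sig}}\label{sec:sig}

Now $m\le n$, so $\varrho\in C^m$. Write $\sigma=\SDUAF_n$. For $N\in\N$ consider the two-neuron function
\[
\varrho^{[N]}(t):=\frac{N^3}{d_n}\Big(\sigma(-N-t)-\sigma\big(-N-t-\tfrac1N\big)\Big)-1 .
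\]
For $t\ge5-N$, formula \eqref{eq:sig} and the periodicity of $\varrho$ give
\[
\varrho^{[N]}(t)=\int_0^1\Big(\frac{N}{N+t+u/N}\Big)^2\big(1+\varrho(t+u/N)\big)\,du-1 .
\]
As $N\to\infty$, the squared factor tends to $1$ and $\varrho(t+u/N)$ tends to $\varrho(t)$. Both limits hold in $C^m$ on compact intervals, uniformly in $u$. Hence $\varrho^{[N]}\to\varrho$ in $C^m$ on compact intervals.

Take the mixed network $\Phi$ of Section~\ref{sec:main}, and form $\Phi_N$ by replacing every $\varrho$ with $\varrho^{[N]}$. By induction over the layers, the input and output of each neuron converge in $C^m(\overline\Omega)$ to those in $\Phi$. For the induction step, suppose that $v_N\to v$ in $C^m(\overline\Omega)$ and that $g_N\to g$ in $C^m$ on a compact neighborhood of $v(\overline\Omega)$. Then $g_N^{(j)}\circ v_N\to g^{(j)}\circ v$ uniformly for $j\le m$, by the uniform continuity of $g^{(j)}$. The chain rule gives $g_N\circ v_N\to g\circ v$ in $C^m(\overline\Omega)$.

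For large $N$ we thus have $\|\Phi_N-f\|_{W^{m,\infty}(\Omega)}<\varepsilon$, and the input of each reciprocal neuron stays in its open interval $(c,2c)$. Since $\sigma=d_n\DUAF_n$ on $[-\frac92,0]$, each linear or reciprocal neuron is one $\sigma$-neuron, as in Lemma~\ref{lem:branch}. So $\Phi_N$ is a $\sigma$-activated network of the same depth as $\Phi$ and at most twice the width. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

We replace \eqref{eq:fold} by an identity with $d+1$ terms.

\medskip\noindent\textbf{Step 1}: Longer stairs.

Let $L=\lceil\log_2(3d+3)\rceil$ and $J=2^L$. The map $t\mapsto R(t/2)$ is nondecreasing and sends each integer $k$ to $\lfloor k/2\rfloor$. Its $L$-fold iterate $S$ is therefore nondecreasing and vanishes on $[0,J-1]$. By \eqref{eq:R}, $S(t+J)=S(t)+1$. Consequently
\[
\theta(t):=S(t+1)-S(t-1)
\]
is $J$-periodic with values in $[0,1]$. It equals $1$ on $[-1,0]$ and vanishes outside $(-2,1)+J\Z$. Since $J\ge3d+3$, at most one of the numbers $\theta(t-3j)$, $0\le j\le d$, is nonzero.

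\medskip\noindent\textbf{Step 2}: A folding identity with $d+1$ terms.

Let $Z(t)=R(\frac12+\frac{1-t}{2d})/R(\frac12+\frac1{2d})$. By \eqref{eq:R}, $Z$ maps $[0,d+1]$ into $[0,1]$, with $Z(0)=1$ and $Z=0$ on $[1,d+1]$. For $0\le j\le d$ define
\[
\psi_j(z)=Z\Big(\sum_{i=1}^d\theta(z_i-3j)\Big),\qquad
\chi_j=Z\Big(\sum_{l<j}\psi_l\Big)-Z\Big(\sum_{l\le j}\psi_l\Big).
\]
At a given $z$, each of the $d$ coordinates contributes a nonzero $\theta(z_i-3j)$ for at most one of the $d+1$ indices $j$. So some $\psi_j(z)$ equals $1$, and telescoping gives $\sum_j\chi_j=1$. Moreover, $\psi_j(z)=0$, and hence $\chi_j(z)=0$, whenever some $z_i-3j$ lies in $[-1,0]+J\Z$.

Write $\mathbf 1=(1,\dots,1)$. The cosets $3j\mathbf 1+J\Z^d$, $0\le j\le d$, are distinct. For $k$ in the $j$th coset, let $\phi_k$ equal $\chi_j$ on the cube $k+[0,J-1]^d$ and $0$ elsewhere. For all other $k\in\Z^d$ let $\phi_k=0$. The function $\chi_j$ is periodic and vanishes on the slabs between its cubes. Hence the $\phi_k$ are uniformly bounded in $W^{m,\infty}(\R^d)$ and sum to $1$. On the cube belonging to $k$ we have $3j\mathbf 1+JS(z-3j\mathbf 1)=k$. Thus, for every function $T$,
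\begin{equation}\label{eq:fold2}
\sum_{k\in\Z^d}T(k)\,\phi_k(z)=\sum_{j=0}^dT\big(3j\mathbf 1+JS(z-3j\mathbf 1)\big)\,\chi_j(z).
\end{equation}

\medskip\noindent\textbf{Step 3}: The network.

Repeat Section~\ref{sec:main} with $\phi_k(Kx)$ in place of $\phi(Kx-k)$ and with $\Omega_k=\{x\in\Omega:\|Kx-k\|_\infty<J\}$. Take the tables on a box containing $I$ and all arguments on the right of \eqref{eq:fold2} for $z\in K\overline\Omega$. Estimate \eqref{eq:err} persists because $J$ does not depend on $K$. By \eqref{eq:fold2}, $F=P(\tau,y)$ with
\[
y=\big(\chi_0(Kx),\dots,\chi_d(Kx),x\big),\qquad
\Lambda=\{\mu\in\N_0^{d+1}:|\mu|\le1\}\times\{\alpha:|\alpha|\le m\},
\]
where each $\tau_\nu$ is a table value or zero.

The first $L$ layers compute $S(Kx_i-3j+l)$ for all $i,j$ and $l\in\{-1,0,1\}$, and carry $x$. This takes $6d(d+1)+d$ neurons per layer. The next two layers apply the tables, compute the $\psi_j$ and then the $\chi_j$, and carry $x$. Each of them has
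\[
(d+1)D+2(d+1)+d\le\max\{2(d+1)D,\,6d+4\}
\]
neurons. The last layer has $2|\Lambda|=2(d+2)D$ neurons. The depth is $L+3$, and all three counts are within the stated width. \qed

\section{Conclusion}\label{sec:end}

Fixed-size Sobolev approximation follows from three features of the activation: a linear piece, a reciprocal piece and a sufficiently regular sawtooth. With these, five hidden layers suffice in every dimension and for every admissible order $s$. As in \cite{LYZ}, the weights are unrestricted, and ours are very large. It would be interesting to determine how large they must be when the error is measured in a Sobolev norm, as was done for $L^p$ errors in \cite{LSYZ}.

\end{document}
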